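# The Price of Replacing Clipping by Normalization: Sharp Rates and Critical Tail Indices under Nearly Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipping and normalization are the two standard remedies for heavy-tailed gradient noise. Under a bounded moment of order $\alpha\in(1,2]$ they attain the same oracle complexity. He (2025) showed that when the noise tails are nearly symmetric, clipping attains better rates and works for every $\alpha>0$, including noise with an infinite mean. We determine how much of this survives when normalization replaces clipping. With constant parameters, normalized SGD with momentum can be tuned to converge if and only if $\alpha>1$, and it gains nothing from tail symmetry. Minibatch signSGD can be tuned to converge if and only if $\alpha>1/\sqrt2$. Adding a majority vote restores convergence for all $\alpha>0$. In each case we find the exact order of the complexity, and it is polynomially worse than that of clipping for every $\alpha<2$. For convex and strongly convex problems, a polynomial gap holds for every adaptive algorithm that sees only signs of minibatch gradients.

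## 1 Introduction

Stochastic first-order methods usually pass heavy-tailed gradient estimates through a nonlinearity. Clipping truncates each sample at a threshold. Normalization averages several samples and keeps only the direction of the result, so it needs no threshold. We compare the two on the problem
$$\min_{x\in X} f(x),\tag{1}$$
where $f$ is smooth, $X$ is $\mathbb R^n$ or a box, and $\nabla f$ is accessed through a stochastic oracle $G$.

The usual heavy-tailed model requires, for some $\alpha\in(1,2]$,
$$\mathbb E[G(x;\xi)]=\nabla f(x),\qquad \mathbb E\|G(x;\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha.\tag{2}$$
Under (2), clipped SGD finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ samples, which is optimal [16]. Normalized SGD attains the same rate with minibatches or momentum [9, 12]. So does its coordinatewise version, signSGD [11, 15].

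He [8] observed that such results leave the advantage of clipping unexplained, and that they degenerate as $\alpha\downarrow1$. That paper introduces a noise class whose tails are nearly symmetric and whose mean may be infinite. On this class clipping needs only $\mathcal O(\epsilon^{-(3\alpha+2)/\alpha})$ samples, for every $\alpha\in(0,2]$. Given the experience with (2), one may hope to improve these results by removing the threshold:

> *Do the guarantees of [8] remain true when clipping is replaced by normalization?*

We show that they do not, and we compute the loss. Table 1 gives the answer for nonconvex problems.

**Table 1.** Oracle complexity $\epsilon^{-4-(2-\alpha)(1+\alpha)/D}$ under the noise conditions of [8], for $\alpha\in(0,2)$. The first row is an upper bound. The other rows are tight up to constants.

| Method | Converges exactly when | $D$ | Complexity at $\alpha=1$ |
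|---|---|---|---|
| Clipping [8] | $\alpha>0$ | $\alpha^2+\alpha$ | $\epsilon^{-5}$ |
| Normalized minibatches with majority vote | $\alpha>0$ | $\alpha^2$ | $\epsilon^{-6}$ |
| Normalized minibatches | $\alpha>1/\sqrt2$ | $\alpha^2-\frac12$ | $\epsilon^{-8}$ |
| Normalized momentum | $\alpha>1$ | $\alpha^2-1$ | $\infty$ |

The paper makes three contributions.

- We prove a sharp bias-variance trade-off for the sign of a minibatch average, valid without a mean (Theorem 1). It yields the worst-case error of signSGD as a function of all its parameters, and hence the critical index $1/\sqrt2$ (Theorem 2 and Corollary 1).
- We prove a lower bound for all algorithms that observe only signs of minibatch gradients (Theorem 3). It is tight up to logarithms for strongly convex problems. At $\alpha=1$ it is $\widetilde\Omega(\epsilon^{-2})$, whereas clipping needs $\widetilde{\mathcal O}(\epsilon^{-3/2})$.
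- We construct bounded, exactly symmetric noise that drives normalized momentum uphill on a one-dimensional convex function (Theorem 4).

Several earlier works are close to ours. Majority vote was introduced in [2], and is analyzed under symmetric unimodal heavy-tailed noise in [11]. Other nonlinearities under symmetric noise are treated in [1, 14]. Puchkin et al. [13] already use averaging to reduce the bias of a median, under assumptions on convolution powers of the noise density. We need no such assumptions.

Hübler et al. [9] prove lower bounds for minibatch normalized SGD under (2). We borrow two devices from that line of work: a skewed oracle that usually points the wrong way (see also [10]), and an objective that oscillates between iterates. The new exponents come from combining the skewed oracle with a second, symmetric noise law. A separation in the opposite direction, for stochastically preconditioned SGD, appears in [6]. Our momentum example is inspired by transport under a position-dependent temperature in physics [3].

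Section 2 fixes the setting. Section 3 states the trade-off, Section 4 states the complexity results, and Section 5 contains the proofs.

## 2 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_X$ for the projection onto $X$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}(0)=1$. All methods start at $x^0=0$, and every oracle call uses fresh randomness. We fix
$$\alpha\in(0,2),\qquad \beta>0,\qquad \alpha-1\le\beta\le\alpha,$$
together with the dimension $n$ and positive numbers $\Lambda,u_1,L_f,U_f,\Delta_f$. Positive constants $c,C$, and those hidden in asymptotic notation, depend only on these quantities and on the strong convexity modulus when there is one.

**Definition 1.** A real random variable $\zeta$ with density $p_\zeta$ is *admissible* if
$$\mathbb E|\zeta|^\alpha\le\Lambda,\qquad p_\zeta(u)\le\Lambda|u|^{-\alpha-1}\quad\forall |u|\ge u_1,\tag{3}$$
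$$\big|\mathbb E[\zeta\mathbf 1_{|\zeta|\le\tau}]\big|\le\Lambda\tau^{-\beta},\qquad \tau\big|\mathbb P(\zeta>\tau)-\mathbb P(\zeta<-\tau)\big|\le\Lambda\tau^{-\beta}\quad\forall\tau>0.\tag{4}$$

**Assumption 1.**

(a) On $X$, the gradient $\nabla f$ is $L_f$-Lipschitz, $\|\nabla f\|_\infty\le U_f$, and $f(0)-\inf_Xf\le\Delta_f$.

(b) For every $x\in X$, each coordinate of $G(x;\xi)-\nabla f(x)$ is admissible.

**Remark 1.** (i) For $\beta=\alpha$, conditions (3) and (4) are Assumptions 1(c) and 2 of [8]. There (4) is required only for large $\tau$. This is equivalent after enlarging $\Lambda$, because both left-hand sides are at most $\tau$. For $\beta=\alpha-1$ and under (3), condition (4) just says that $\mathbb E\zeta=0$. Thus $\beta$ interpolates between the classical model and that of [8].

(ii) By [8, Lemma 2], coordinatewise clipping at a level $\tau\ge1+u_1+2U_f$ has bias $\mathcal O(\tau^{-\beta})$ and mean squared error $\mathcal O(\tau^{2-\alpha})$. Put
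$$\kappa=2+\frac{2-\alpha}{\beta}.$$
On a bounded box, [8, Theorems 3 and 4] then give $\mathbb E f(x)-\inf_Xf\le\epsilon$ with $\mathcal O(\epsilon^{-\kappa})$ samples for convex $f$, and with $\widetilde{\mathcal O}(\epsilon^{-\kappa/2})$ samples for strongly convex $f$.

The nonconvex bound $\mathcal O(\epsilon^{-2-\kappa})$ of [8, Theorem 5] also holds for $X=\mathbb R^n$. Indeed, the average $\hat g$ of $\lceil\epsilon^{-\kappa}\rceil$ samples clipped at $\tau=\epsilon^{-1/\beta}$ has mean squared error $\mathcal O(\epsilon^2)$. It then suffices to sum
$$f(x-\hat g/L_f)\le f(x)-\big(\|\nabla f(x)\|^2-\|\hat g-\nabla f(x)\|^2\big)/(2L_f)$$
over $\lceil\epsilon^{-2}\rceil$ steps.

**Definition 2.** Let $X=\mathbb R^n$. For a method with given parameters and $K$ iterations, set
$$\mathrm{Err}=\sup\ \frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|,$$
where the supremum is over all $(f,G)$ satisfying Assumption 1. The *oracle complexity* of the method is the least number of samples among parameter choices with $\mathrm{Err}\le\epsilon$.

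This criterion is weaker than the mean-square criterion of [8], so our lower bounds apply to that criterion too.

## 3 Bias-Variance Trade-off for Normalization

For normalization, the batch size $B$ takes over the role of the clipping threshold. Let $\bar\zeta_B$ be the average of $B$ independent copies of $\zeta$, and define
$$\delta_B=B^{-\beta/(1+\beta)},\qquad s_B=B^{1/\alpha-1}.$$
Note that $\delta_B\le s_B$. When $\alpha<1$, the scale $s_B$ grows with $B$, so averaging can increase the noise. The next theorem shows that averaging nevertheless moves the median to within $\mathcal O(\delta_B)$ of zero.

**Theorem 1.** There are constants $c_0,C_0>0$ such that, for every admissible $\zeta$, every even $B$ and every $g\ge C_0\delta_B$,
$$\mathbb E\operatorname{sgn}(g+\bar\zeta_B)\ge c_0\min\{1,g/s_B\}.$$

All our lower bounds use the following noise laws.

**Lemma 1.** There is a constant $a\in(0,1]$ with the following properties.

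(i) If $q\in(0,1]$, $0<h\le aq^{-1/\alpha}$ and $0<h'\le a$, then the mixture $q\,\mathrm{Unif}[-h,h]+(1-q)\,\mathrm{Unif}[-h',h']$ is admissible.

(ii) For every $B\ge1$ there is a symmetric admissible $\zeta$ such that $|\mathbb E\operatorname{sgn}(g+\bar\zeta_B)|\le|g|/(as_B)$ for all $g$.

(iii) Let $q\in(0,\frac1{12}]$ and $\bar q\in[0,\frac1{12}]$. Put $d=aq^{\beta/(1+\beta)}$, $H=d/q$ and, if $\bar q>0$, $T=a\bar q^{-1/\alpha}$. Let $Y\sim\mathrm{Unif}[1,2]$ and $Z\sim\mathcal N(0,1)$. For each $|g|\le d$ there is $h_g\in[H,3H]$ such that the law
$$Q_g:\quad\begin{cases}-2dY&\text{with probability }1-q-\bar q,\\ h_gY&\text{with probability }q,\\ g+TZ&\text{with probability }\bar q\end{cases}$$
is the law of $g+\zeta$ for an admissible $\zeta$.

**Remark 2.** Both scales in Theorem 1 are sharp. Part (ii) shows this for $s_B$. For $\delta_B$, take $\bar q=0$ and $q=1/(100B)$ in (iii). Then $d\ge a\delta_B/100$, yet for every $g\in(0,d]$ the minibatch average is negative with probability at least $0.99$.

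We also need an elementary fact about majorities.

**Lemma 2.** Let $M$ be odd, and let $\Psi_M(y)$ be the expected majority of $M$ independent signs with mean $y$. Then $\Psi_M$ is odd and increasing, and for $y\in[0,1]$,
$$\max\big\{y,\tfrac14\min\{1,\sqrt My\}\big\}\le\Psi_M(y)\le\min\{1,\sqrt My\}.$$

These three statements are proved in Section 5.1.

## 4 Complexity of Normalized Stochastic Gradient Methods

Two further exponents govern the results:
$$\nu=2+\frac{(2-\alpha)(1+\beta)}{\alpha\beta},\qquad \chi=1-\frac1\alpha+\frac\beta{1+\beta}.$$
They satisfy $\delta_Bs_B=B^{-\chi}$ and
$$\nu-\kappa=\frac{(2-\alpha)(1+\beta-\alpha)}{\alpha\beta}.$$
The gap $\nu-\kappa$ vanishes only at the classical endpoint $\beta=\alpha-1$. This explains why analyses under (2) do not detect it.

### 4.1 Complexity with Minibatches and Majority Vote

The first method is signSGD with majority vote [2]. The case $M=1$ is minibatch signSGD.

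> **Algorithm 1.** Input: step size $\eta>0$, batch size $B\ge1$, odd number of votes $M\ge1$.
> For $k=0,1,\dots$, set
> $$V^k=\operatorname{sgn}\Big(\sum_{j=1}^M\operatorname{sgn}\Big(\sum_{l=1}^BG(x^k;\xi_{k,j,l})\Big)\Big),\qquad x^{k+1}=x^k-\eta V^k.$$

**Theorem 2.** Let $X=\mathbb R^n$. For any $\eta,B,M,K$, put
$$s=\frac{s_B}{\sqrt M},\qquad w=\delta_B+\eta+\frac1{K\eta},\qquad R=\min\{1,\,w+\sqrt{sw}\}.$$
Then Algorithm 1 has $\mathrm{Err}\ge cR$. If $B$ is even, it also has $\mathrm{Err}\le CR$.

If $n\ge2$, there is moreover an instance whose noise law does not depend on $x$ and for which $\min_{k<K}\|\nabla f(x^k)\|\ge cR$ with probability at least $1/2$.

**Corollary 1.** The following hold as $\epsilon\to0$.

(i) Algorithm 1 has oracle complexity $\Theta(\epsilon^{-2-\nu})$.

(ii) If $M=1$ and $\chi>0$, the oracle complexity is $\Theta(\epsilon^{-4-2(2-\alpha)/(\alpha\chi)})$.

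(iii) If $M=1$ and $\chi\le0$, then $\mathrm{Err}\ge c$ for all $\eta,B,K$.

**Remark 3.** For $\beta=\alpha$ we have $\chi=(2\alpha^2-1)/(\alpha(1+\alpha))$, which gives the critical index $1/\sqrt2$. In the hard instance, a coordinate with skewed noise raises $f$ by about $\eta\delta_B$ per step. A coordinate with symmetric noise and slope $g$ lowers $f$ by only about $\eta g^2/s_B$ per step. Progress therefore stops at $g^2\approx\delta_Bs_B$, and for $\alpha\le1/\sqrt2$ no batch size makes this product small.

The proofs are in Section 5.2.

### 4.2 Complexity of Arbitrary Sign-Based Methods for Convex Problems

A *sign-based algorithm with budget $N$* repeatedly chooses $x\in X$ and a batch size $b$, and observes only $\operatorname{sgn}(\sum_{l=1}^bG(x;\xi_l))$. The batch sizes sum to at most $N$. All choices, including the output $\hat x\in X$, may be adaptive and randomized.

**Theorem 3.** Let $X=[-1,1]^n$ and $0<\mu\le\min\{L_f/3,U_f/2\}$. Let $N_{\rm cvx}(\epsilon)$ be the least budget with which a sign-based algorithm guarantees $\mathbb Ef(\hat x)-\inf_Xf\le\epsilon$ on all convex instances satisfying Assumption 1. Define $N_{\rm sc}(\epsilon)$ likewise for $\mu$-strongly convex instances. For all sufficiently small $\epsilon$,
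$$\frac{c\,\epsilon^{-\nu/2}}{\ln^{2/\alpha}(1/\epsilon)}\le N_{\rm sc}(\epsilon)\le C\epsilon^{-\nu/2}\ln^2(1/\epsilon),\qquad N_{\rm cvx}(\epsilon)\ge\frac{c\,\epsilon^{-\nu}}{\ln^{2/\alpha}(1/\epsilon)}.$$
If $n=1$, then also $N_{\rm cvx}(\epsilon)\le C\epsilon^{-\nu}\ln^2(1/\epsilon)$.

**Remark 4.** This theorem lies within the bounded-domain setting of [8]. For $\beta=\alpha$, clipping has exponent $\kappa=(\alpha+2)/\alpha$, whereas $\nu=(\alpha^2+\alpha+2)/\alpha^2$. No step size rule, batch schedule or voting scheme closes this gap.

The proof is in Section 5.3.

### 4.3 Complexity with Momentum

Momentum is the usual substitute for large batches in normalized methods [4].

> **Algorithm 2.** Input: step size $\eta>0$, weight $\theta\in(0,1]$. Set $m^0=G(x^0;\xi_0)$.
> For $k=0,1,\dots$, set
> $$x^{k+1}=x^k-\eta\operatorname{sgn}(m^k),\qquad m^{k+1}=(1-\theta)m^k+\theta G(x^{k+1};\xi_{k+1}).$$

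**Theorem 4.** Let $X=\mathbb R^n$.

(i) For every $\eta$ and $\theta$ there is a convex instance satisfying Assumption 1, with bounded noise, on which
$$\mathbb E\|\nabla f(x^k)\|\ge c\min\{1,\theta^{1-1/\alpha}\}\qquad\forall k\ge0.$$
If $\theta\le1/2$, the noise is exactly symmetric at every $x$. In particular, for $\alpha\le1$ we have $\mathrm{Err}\ge c$ for all $\eta,\theta,K$.

(ii) If $\alpha>1$ and $\epsilon$ is sufficiently small, then $\mathrm{Err}\le\epsilon$ requires $K\ge c\,\epsilon^{-(3\alpha-2)/(\alpha-1)}$.

**Remark 5.** (i) For $\alpha>1$, admissible noise satisfies (2). Under (2), normalized momentum achieves $\mathrm{Err}\le\epsilon$ with $\mathcal O(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ samples. See [12, Theorem 3.2] for Euclidean normalization and [11] for signs. Hence Theorem 4(ii) is tight.

(ii) The complexity lower bounds above all hold for $n=1$, where the sign is the Euclidean normalization. They therefore apply to Euclidean normalized SGD as well.

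(iii) Theorems 2 and 4 allow the parameters to depend on $\epsilon$ and on all problem constants, but keep them fixed during a run. We do not treat momentum combined with minibatches.

The proof is in Section 5.4.

## 5 Proof of the Main Results

### 5.1 Proof of the Main Results in Section 3

**Proof of Theorem 1.** We compare the sum with its symmetrization, using Fourier estimates in the style of Esseen [5]. The main term and the error will be multiples of the same integral $I$. This is why no lower bound on the density is needed.

*Step 1: the characteristic function.* Let $\varphi(t)=\mathbb Ee^{\mathrm it\zeta}$. Since $1-\cos y\le2|y|^\alpha$,
$$|\varphi(t)|\ge1-2\Lambda|t|^\alpha.\tag{5}$$
Put $D(u)=\mathbb P(\zeta>u)-\mathbb P(\zeta<-u)$. By (4), $|D(u)|\le\Lambda u^{-1-\beta}$, and
$$\int_0^\tau D(u)\,du=\mathbb E[\zeta\mathbf 1_{|\zeta|\le\tau}]+\tau D(\tau)\to0\qquad(\tau\to\infty).$$
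Also $\mathbb E\sin(t\,\Pi_{[-\tau,\tau]}\zeta)=t\int_0^\tau\cos(tu)D(u)\,du$. Letting $\tau\to\infty$ and using $0<\beta<2$ gives
$$|\operatorname{Im}\varphi(t)|=\Big|t\int_0^\infty(\cos tu-1)D(u)\,du\Big|\le C|t|^{1+\beta}.$$
Write $\varphi=\pm|\varphi|e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi/2$, so that $|\varphi||\vartheta|\le\frac\pi2|\operatorname{Im}\varphi|$. Let $\rho=|\varphi|^{B-2}$. Since $B$ is even,
$$\big|\varphi(t)^B-|\varphi(t)|^B\big|\le B|\vartheta||\varphi(t)|^B\le CB|t|^{1+\beta}\rho(t).\tag{6}$$

*Step 2: smoothing.* Let $r=Bg$, $S=B\bar\zeta_B$ and $I=\int_{-1/r}^{1/r}\rho(t)\,dt$. The hypothesis on $g$ gives
$$r\ge C_0,\qquad Br^{-1-\beta}\le C_0^{-1-\beta}.\tag{7}$$
Let $S^\circ$ be the difference of two independent sums of $B/2$ copies of $\zeta$. It is symmetric, with characteristic function $|\varphi|^B$.

Let $W$ be an independent sum of four independent $\mathrm{Unif}[-r/8,r/8]$ variables. Its characteristic function $\varphi_W$ satisfies $0\le\varphi_W(t)\le C(1+r|t|)^{-4}$, and $\varphi_W\ge c$ on $[-1/r,1/r]$.

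Since $W\le r/2$, we have $\operatorname{sgn}(S+r)\ge\operatorname{sgn}(S+W+r/2)$. For a continuous random variable $Y$, the inversion formula [7] reads $\mathbb E\operatorname{sgn}Y=\frac2\pi\int_0^\infty t^{-1}\operatorname{Im}\mathbb Ee^{\mathrm itY}dt$, as an improper integral. Apply it to $S+W+r/2$ and to $S^\circ+W+r/2$. By (6) and the symmetry of $S^\circ+W$,
$$\mathbb E\operatorname{sgn}(S+r)\ge\mathbb P(|S^\circ+W|\le r/2)-CB\int_0^\infty\frac{t^\beta\rho(t)}{(1+rt)^4}\,dt.\tag{8}$$

*Step 3: the two terms in (8).* The function $v\mapsto(1-2|v|/r)_+$ has a nonnegative Fourier transform, which is at least $cr$ on $[-1/r,1/r]$. By (5) and (7), $|\varphi|\ge1/2$ on that interval if $C_0$ is large. Hence
$$\mathbb P(|S^\circ+W|\le r/2)\ge\mathbb E\big(1-2|S^\circ+W|/r\big)_+\ge crI.$$

Next, $\rho$ is the characteristic function of some random variable $Y$. Let $F\ge0$ be the Fourier transform of $t\mapsto(1-r|t|)_+$. For every $t_0$,
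$$\int\rho(t)(1-r|t-t_0|)_+\,dt=\mathbb E[e^{\mathrm it_0Y}F(Y)]\le\mathbb EF(Y)\le I.$$
As $\rho\ge0$, its integral over any interval of length $1/r$ is at most $2I$. The error term in (8) is therefore at most
$$CBr^{-\beta}I\sum_{j\ge1}j^{\beta-4}\le C\,C_0^{-1-\beta}\,rI.$$
For large $C_0$, (8) now gives $\mathbb E\operatorname{sgn}(S+r)\ge crI$.

Finally, (5) gives $\rho(t)\ge1/2$ for $|t|\le(4\Lambda B)^{-1/\alpha}$. Thus $rI\ge c\min\{1,rB^{-1/\alpha}\}=c\min\{1,g/s_B\}$. ∎

**Proof of Lemma 1.** Take $5a<u_1$. We show that each law satisfies (3) and (4) with $C(a^\alpha+a^{1+\beta})$ in place of $\Lambda$, where $C$ does not depend on $a$. A small $a$ then proves the lemma. Symmetric components contribute nothing to (4).

(i) The moment is at most $qh^\alpha+a^\alpha\le2a^\alpha$. For $|u|\ge u_1$, the density is $\frac q{2h}\mathbf 1_{|u|\le h}\le a^\alpha|u|^{-1-\alpha}$.

(ii) Let $\zeta=aB^{1/\alpha}(Y_1-Y_2)$, where $Y_1,Y_2$ are independent with the gamma density $p(y)=y^{1/B-1}e^{-y}/\Gamma(1/B)$. Since $1/\Gamma(1/B)\le2/B$, we have $\mathbb E|Y_1-Y_2|^\alpha\le2\mathbb EY_1^\alpha\le C/B$. Since $p$ is decreasing, the density of $Y_1-Y_2$ at $u$ is
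$$\mathbb E\,p(|u|+Y_2)\le p(|u|)\le CB^{-1}|u|^{-1-\alpha}.$$
Rescaling gives (3). A sum of $B$ copies of $Y_1$ is a standard exponential variable. So $\bar\zeta_B$ has a Laplace density bounded by $1/(2as_B)$, and
$$|\mathbb E\operatorname{sgn}(g+\bar\zeta_B)|=\mathbb P(|\bar\zeta_B|\le|g|)\le|g|/(as_B).$$

(iii) Take $h_g=\frac2{3q}\big((1-\bar q)g+3d(1-q-\bar q)\big)$, which lies in $[H,3H]$. The Gaussian component of $\zeta$ is symmetric, and it satisfies (3) because $\bar qT^\alpha=a^\alpha$.

The first two components satisfy $|\zeta|\le5d$ and $|\zeta|\le7H$, respectively. Together they contribute $0$ to $\mathbb E\zeta$ and at most $12d$ to $\mathbb E|\zeta|$. Both left-hand sides of (4) are thus at most $12d$, and they vanish for $\tau\ge7H$. Since $dH^\beta=a^{1+\beta}$, (4) follows.

For (3), the first component is supported in $(-u_1,u_1)$ and is bounded by $5a$. The second has density at most $q/H$. It remains to note that $qH^\alpha=a^\alpha q^{1-\alpha/(1+\beta)}\le a^\alpha$. ∎

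**Proof of Lemma 2.** Write $M=2m+1$. Differentiating the binomial tail gives
$$\Psi_M'(y)=M\binom{2m}m4^{-m}(1-y^2)^m.$$
The prefactor lies in $[\sqrt M/2,\sqrt M]$, and $(1-y^2)^m\ge1/2$ for $0\le y\le M^{-1/2}$. Moreover, $\Psi_M$ is concave on $[0,1]$, with $\Psi_M(0)=0$ and $\Psi_M(1)=1$. The claims follow. ∎

### 5.2 Proof of the Main Results in Section 4.1

**Proof of Theorem 2.** Write $\delta=\delta_B$.

*Upper bound.* Let $g=\nabla_if(x^k)$ and $y_{k,i}=\min\{|g|,g^2/s\}$. The admissible class is closed under negation. Theorem 1 and Lemma 2 therefore give
$$g\,\mathbb E[V_i^k\mid x^k]\ge cy_{k,i}-C\delta,$$
where the term $C\delta$ covers the case $|g|<C_0\delta$. Summing the descent inequality
$$f(x^{k+1})\le f(x^k)-\eta\nabla f(x^k)^TV^k+L_fn\eta^2/2$$
yields $\frac1K\sum_{k,i}\mathbb Ey_{k,i}\le Cw$. Since $|g|\le y_{k,i}+\sqrt{sy_{k,i}}$, Jensen's inequality gives $\mathrm{Err}\le C(w+\sqrt{sw})$. Also $\mathrm{Err}\le\sqrt nU_f$.

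*Lower bound: preparations.* The iterates lie in $\eta\mathbb Z^n$. Unused coordinates receive any fixed admissible noise. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\Pi_{[0,1]}(\frac32+t/\Delta_f)$. Then
$$\psi\ge-\Delta_f,\qquad \psi'=1\ \text{ on }[-\Delta_f/2,\infty).$$

Fix a small constant $\lambda\le\min\{a/100,\Delta_f/48\}$. Every objective below has gradient bound and gradient Lipschitz constant $\mathcal O(\lambda)$, and initial gap at most $\Delta_f$. So Assumption 1(a) holds once $\lambda$ is small enough.

If $\eta\ge1$, take $f(x)=\lambda\sin(2\pi\lceil\eta\rceil x_1/\eta)$. If $K\eta<24$, take $f(x)=\psi(-\lambda x_1)$. In both cases $\|\nabla f(x^k)\|\ge\lambda$ for all $k<K$, whatever the noise. We may thus assume $\eta<1$ and $K\eta\ge24$.

Let $g=\gamma R$, with a small constant $\gamma\le\lambda$, and let $\varrho=\min\{1,g/(as)\}$. Considering the cases $s\le w$ and $s>w$, and using $w\ge2/\sqrt K$, we obtain
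$$g\varrho\le4\gamma w/a,\qquad g/\sqrt K\le\gamma w.\tag{9}$$
Define
$$A_0(t)=\lambda\int_0^t\big(\delta+2\eta\sin^2(\pi u/\eta)\big)\,du.$$
For integers $j$, we have $A_0'(j\eta)=\lambda\delta$ and $A_0(j\eta)=\lambda(\delta+\eta)j\eta$.

We use two noise laws.

- The *skewed law* is the noise in $Q_{\lambda\delta}$, with $q=1/(100B)$ and $\bar q=0$. By Remark 2 and Lemma 2, a coordinate with this noise and partial derivative at most $\lambda\delta$ moves right with probability at least $0.99$.
- The *flat law* is that of Lemma 1(ii). A coordinate with this noise and partial derivative in $[-g,0]$ has expected increment in $[0,\varrho\eta]$.

*Lower bound for $n\ge2$.* Let $A(x)=A_0(x_1)-gx_2$ and $f=\psi\circ A$. Give coordinate 1 the skewed law and, independently, coordinate 2 the flat law.

While $A(x^k)\ge-\Delta_f/2$, the first two partial derivatives are $\lambda\delta$ and $-g$. Until this condition first fails, $A(x^k)+k\Delta_f/(4K)$ therefore agrees with a random walk with i.i.d. increments. The increments lie in an interval of length $6\lambda\eta$. By (9), for small $\gamma$ their mean is at least
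$$0.98\lambda(\delta+\eta)\eta-g\varrho\eta+\frac{\Delta_f}{4K}\ge\frac{\lambda\eta^2}2.$$

By Hoeffding's lemma, the exponential of $-1/(9\lambda)$ times this walk is a supermartingale. The walk thus reaches $(-\infty,-\Delta_f/4]$ with probability at most $e^{-\Delta_f/(36\lambda)}\le1/2$. If it does not, then $\|\nabla f(x^k)\|\ge g$ for all $k<K$.

*Lower bound for $n=1$.* Here the climb comes first and the descent second. Let $J=\lceil K/4\rceil$ and $J_1=J+\lceil2/\eta\rceil$, so that $J_1\le K/2$. Put $A=A_0$ on $(-\infty,J\eta]$, and extend it by
$$A'(x)=\max\{\lambda\delta-\lambda(x-J\eta),\,-g\}\qquad(x\ge J\eta).$$
Let $f=\psi\circ A$. Use the skewed law for $x<J_1\eta$, and the flat law for $x\ge J_1\eta$, where $A'=-g$. Write $j_k=x^k/\eta$.

The process $\min\{j_k,J_1\}$ has conditional drift at least $0.9$ when $j_k<J_1$, and at least $-1$ otherwise. It never exceeds $K/2$. Hence
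$$\frac1K\sum_{k<K}\mathbb P(j_k\ge J_1)\ge\frac{0.4}{1.9}>\frac15.$$

The process $z_k=(j_k-J_1)_+$ satisfies $\mathbb Ez_{k+1}^2\le\mathbb Ez_k^2+2\varrho\,\mathbb Ez_k+1$. So $m=\max_{k\le K}(\mathbb Ez_k^2)^{1/2}$ obeys $m^2\le2\varrho Km+K$, and thus $m\le\bar m:=2\varrho K+\sqrt K$. By Markov's inequality, $\mathbb P(z_k>20\bar m)\le1/20$.

If $J_1\le j_k\le J_1+20\bar m$, then (9) gives, for small $\gamma$,
$$A(x^k)\ge\tfrac\lambda4(\delta+\eta)K\eta-3g-20g\eta\bar m\ge\tfrac\lambda4(\delta+\eta)K\eta-C\gamma\big((\delta+\eta)K\eta+1\big)\ge-\tfrac{\Delta_f}2.$$
In that case $|f'(x^k)|=g$. Therefore $\mathrm{Err}\ge(\frac15-\frac1{20})g$. ∎

**Proof of Corollary 1.** By Theorem 2, after rescaling $\epsilon$ it suffices to minimize $KBM$ subject to $R\le\epsilon<1$. This constraint implies $\delta_B\le\epsilon$ and $sw\le\epsilon^2$. Since $w\ge2/\sqrt K$,
$$KBM\ge B^{2/\alpha-1}\epsilon^{-4}.\tag{10}$$

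(i) Insert $B\ge\epsilon^{-(1+\beta)/\beta}$ into (10). The resulting order is attained with an even $B\asymp\epsilon^{-(1+\beta)/\beta}$, an odd $M\asymp s_B^2/\epsilon^2$, $\eta\asymp\epsilon$ and $K\asymp\epsilon^{-2}$.

(ii) and (iii) For $M=1$ we have $R\ge\min\{1,B^{-\chi/2}\}$, which proves (iii). If $\chi>0$, it forces $B\ge\epsilon^{-2/\chi}$, and (10) gives the lower bound in (ii). For the upper bound, take an even $B\asymp\epsilon^{-2/\chi}$, $\eta=\delta_B$ and $K\asymp\delta_B^{-2}$, and use $\delta_B\le s_B$. ∎

### 5.3 Proof of the Main Results in Section 4.2

We use Le Cam's two-point method. The *affinity* of two laws is $\int\sqrt{dP\,dP'}$. It is jointly concave, and it does not decrease when the same map is applied to both laws.

The next lemma says that no batch size reveals much about the size of the spikes $h_gY$ in $Q_g$. The sign of a small batch shows only whether a spike occurred. A large batch almost always contains a Gaussian sample that masks the spikes.

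**Lemma 3.** In Lemma 1(iii), let $q$ be sufficiently small and let $\bar q=(4+8/\alpha)\,q\ln(1/q)$. For all $|g|,|g'|\le d$ and $b\ge1$, the signs of sums of $b$ samples from $Q_g$ and from $Q_{g'}$ have affinity at least $1-\iota b$, where $\iota=Cd^\nu\ln^{2/\alpha}(1/d)$.

**Proof.** Condition on the component from which each sample is drawn, and on the variables $Y$. Their joint law does not depend on $g$. Let $n_1$ be the number of spikes and $n_2$ the number of Gaussian samples.

If $n_2\ge1$, the two sums are Gaussian with variance $n_2T^2$. Their means differ by at most $D=4Hn_1+2db$, so their affinity is at least $1-D^2/(8n_2T^2)$. Given $n_2$, the count $n_1$ is binomial with mean at most $2bq$. Hence $\mathbb E[D^2\mid n_2]\le CH^2(bq+b^2q^2)$. Also,
$$\mathbb E\big[\mathbf 1_{n_2\ge1}/n_2\big]\le\min\{1,2/(b\bar q)\}\le\min\{1,2/(bq)\}.$$
This case therefore reduces the affinity by at most $CbqH^2/T^2$.

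Suppose $n_2=0$ and $b\le1/(4q)$. Since $H>4d(b-1)$, both sums are positive if $n_1\ge1$, and both are negative otherwise. So the signs agree.

Finally, if $b>1/(4q)$, then $\mathbb P(n_2=0)\le e^{-\bar q/(4q)}=q^{1+2/\alpha}\le qH^2/T^2$.

By concavity, the affinity is at least $1-CbqH^2/T^2$. Since $q\asymp d^{(1+\beta)/\beta}$,
$$qH^2/T^2\le Cd^2q^{2/\alpha-1}\ln^{2/\alpha}(1/q)\le Cd^\nu\ln^{2/\alpha}(1/d).\qquad∎$$

**Proof of Theorem 3.** *Lower bounds.* It suffices to treat $n=1$. For larger $n$, add $\mu\sum_{i\ge2}x_i^2$ with independent noise in the new coordinates, whose signs the algorithm can simulate.

In the convex case, let $f_\pm(x)=\mp dx$, with oracle law $Q_{f_\pm'(x)}$.

In the strongly convex case, let $r=d/(2\mu)$ and
$$f_\pm'(x)=2\mu x\mp\mu(r-|x|)_+.$$
These derivatives have slopes in $[\mu,3\mu]$ and vanish at $\pm r/3$. For $|x|\le r$ they are bounded by $d$, and we use the oracle law $Q_{f_\pm'(x)}$. For $|x|>r$ they coincide, and we use a common admissible noise law.

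An output $\hat x\le0$ for $f_+$, or $\hat x>0$ for $f_-$, has a gap of at least $d$ in the convex case. In the strongly convex case the gap is at least $d^2/(72\mu)$.

Suppose $N\le1/(2\iota)$, and fix the internal randomness of the algorithm. We claim that the two laws $P_\pm$ of its transcript have affinity at least $1-\iota N$. This follows by induction on the budget: if the first batch has size $b$, Lemma 3 gives affinity at least $(1-\iota b)(1-\iota(N-b))\ge1-\iota N$.

By the Cauchy–Schwarz inequality, $\sum\min\{P_+,P_-\}\ge\frac12(1-\iota N)^2\ge\frac18$. After averaging over the internal randomness, the output has the wrong sign with probability at least $1/16$ on one of the two instances. Choosing $d=C\epsilon$ and $d=C\sqrt\epsilon$, respectively, proves both lower bounds.

*Upper bounds.* Fix $\epsilon'\in(0,1)$, and take the least even $B$ with $C_0\delta_B\le\epsilon'$. Take an odd $M\asymp(s_B/\epsilon')^2\ln(1/\epsilon)$, with a large constant. One vote then costs $BM=\mathcal O(\epsilon'^{-\nu}\ln(1/\epsilon))$ samples. By Theorem 1 and Hoeffding's inequality, with probability at least $1-\epsilon^2$ it gives the correct sign of every partial derivative of magnitude at least $\epsilon'$.

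We will use $\mathcal O(\ln(1/\epsilon))$ votes. Gaps are bounded by $2nU_f$, so failed votes contribute at most $\epsilon/2$ in expectation. Assume now that all votes succeed.

In the strongly convex case, put
$$\lambda=\frac\mu{4nL_f},\quad E_k=\Delta_f(1-\lambda/2)^k,\quad \eta_k=\lambda\sqrt{2E_k/\mu},\quad \epsilon'=\frac{\sqrt{\mu\epsilon}}{16n}.$$
Run $x^{k+1}=\Pi_X(x^k-\eta_kV^k)$ until $E_k\le\epsilon/2$. We show by induction that $f(x^k)-f(x^*)\le E_k$, where $x^*$ is the minimizer.

By strong convexity, $y=x^k+\lambda(x^*-x^k)\in X$ satisfies $\|y-x^k\|_\infty\le\eta_k$. Hence $\nabla_if(x^k)(x_i^{k+1}-y_i)$ is nonpositive when $V_i^k$ is correct, and is at most $2\eta_k\epsilon'$ otherwise. Smoothness and convexity give
$$f(x^{k+1})-f(x^*)\le(1-\lambda)E_k+2n\eta_k\epsilon'+L_fn\eta_k^2/2\le(1-\lambda/2)E_k.$$

In the convex case with $n=1$, bisect $[-1,1]$ according to the votes. The current interval $[l,u]$ has $l=-1$ or $f'(l)<\epsilon'$. Likewise it has $u=1$ or $f'(u)>-\epsilon'$. Once $u-l\le\epsilon'$, convexity and Assumption 1(a) bound the gap of its midpoint by $C\epsilon'$. Take $\epsilon'=c\epsilon$. ∎

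### 5.4 Proof of the Main Results in Section 4.3

It suffices to treat $n=1$, since further coordinates can be left unused. Write $j_k=x^k/\eta$ and $v_k=-m^k$, so that the walk $j_k$ steps right exactly when $v_k>0$. Let $f_g$ be a convex function with
$$f_g'(x)=\Pi_{[-g,g]}(g+L_fx).$$
It satisfies Assumption 1(a) for small $g$, and $f_g'=g$ on $[0,\infty)$.

**The noise for $\theta\le1/2$.** The noise consists of rare symmetric kicks whose scale is a periodic sawtooth in $x$. Within a period, the scale falls to the right faster than momentum decays. A walk moving right therefore outruns later kicks, while a walk moving left meets ever stronger ones.

Put $r=1-\theta$ and $b=\lceil1/\theta\rceil$. Then $1/8\le r^b\le1/e$ and $\theta b\le2$. For an integer $N\ge2$ chosen below, let
$$\ell=3Nb,\qquad\sigma=a\theta^{1-1/\alpha},\qquad\sigma_j=\sigma r^{2(j\bmod\ell)},\qquad\omega=\sigma r^{3\ell}.$$
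Let $0<g\le g'\le\min\{a,\sigma r^{10\ell}\}$, and take $f=f_g$. The noise at $x=j\eta$ is defined as follows.

- With probability $\theta$ there is a *kick*, and the noise is uniform on $[-\sigma_j/\theta,\sigma_j/\theta]$.
- Otherwise the noise is uniform on $[-g,g]$ if $j\ne0$, and on $[-g',g']$ if $j=0$.

At other points use the law of the nearest lattice point to the left. By Lemma 1(i), all these laws are admissible.

Write a kick at time $k$ as $-\sigma_{j_k}z_k/\theta$, and set $z_k=0$ if there is no kick. The $z_k$ are i.i.d., equal to $0$ with probability $r$ and otherwise uniform on $[-1,1]$. For $k<k'$,
$$\Big|v_{k'}-r^{k'-k}v_k-\sum_{u=k+1}^{k'}r^{k'-u}\sigma_{j_u}z_u\Big|\le2g'.\tag{11}$$
We will repeatedly use the following fact.

(∗) After any stopping time, with conditional probability at least $(1-r^b)/4\ge1/8$, the next kick comes within $b$ steps and has $z>1/2$.

A *run* means $5\ell$ consecutive steps to the right.

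**Lemma 4.** There is an absolute constant $c_1\in(0,1)$ such that, if $k$ is a stopping time with $v_k\ge-\omega$, then with conditional probability at least $c_1$ a run starts at some time in $(k,k+b]$.

**Proof.** On the event in (∗), the time $k'$ of the next kick satisfies
$$v_{k'}\ge\sigma r^{2\ell}/2-\omega-2g'\ge\omega.$$
Since $r^{5\ell}\omega>2g'$, (11) shows that a run starts at $k'$ provided that
$$\sum_{i=1}^ur^{-i}\sigma_{j_{k'}+i}\,z_{k'+i}\ge0\qquad\text{for all }u\le5\ell.$$
The indices $1,\dots,5\ell$ split into at most six intervals, on each of which the weights are proportional to $r^i$. The displayed event thus has conditional probability at least $p_*^6$, where
$$p_*=\mathbb P\Big(\sum_{i=1}^ur^iz_i\ge0\ \text{ for all }u\Big).$$

With probability at least $1/64$, the first kick occurs at a time $i_0\le b$, has $z_{i_0}>1/2$, and is followed by $b$ steps without kicks. The sum $\sum_{i>i_0+b}r^i|z_i|$ has conditional mean at most $r^{i_0}/(2e)$. It is therefore at most $r^{i_0}/2$ with probability at least $1/2$. Hence $p_*\ge1/128$, and we may take $c_1=128^{-6}/8$. ∎

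Let $n_0=\lceil2/c_1\rceil$ and $t_0=8n_0\ell$. A *block* is a deterministic time interval $[k_0,k_0+t_0]$. A *retreat* is a pair of times $k<k'$ in the block with $j_{k'}\le j_k-2\ell$.

**Lemma 5.** If $N$ is a sufficiently large absolute constant, then each block contains a retreat with probability at most $c_1/14$.

**Proof.** All constants in this proof are absolute. Let $Z_0=|z_0|/\theta$ and $Z_k=rZ_{k-1}+|z_k|$, so that $\mathbb EZ_k=1/2$. The maximum of $Z_k$ over the block has mean at most $(1+\theta t_0)/2\le25n_0N$. It therefore exceeds $N^2$ with probability at most $25n_0/N$.

An *entry* is a passage within the block from a site $(i+1)\ell$ down to $i\ell+Nb$ whose intermediate sites lie strictly between these two. Entries do not overlap, and each takes at least $2Nb$ steps. So there are at most $12n_0$ of them, and their end times are stopping times. A retreat requires that, after some entry, the walk reach $i\ell$ before returning to $(i+1)\ell$.

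Consider an entry that started at time $k$, and let $0\le y\le Nb$. Suppose the walk first reaches $i\ell+y$ at time $t$, within the block and before returning to $(i+1)\ell$. Suppose also that $Z\le N^2$ on $[k_0,t]$. Then $t-k\ge\ell-y\ge2y$, and all sites visited during $(k,t]$ have $\sigma_j\le\sigma r^{2y}$. Separating the kicks up to time $k$ from the later ones gives
$$|v_t|\le r^{t-k}\sigma Z_k+\sigma r^{2y}Z_t+2g'\le3N^2\sigma r^{2y}.$$

Let $m$ be the least integer with $r^{3m}\le1/(12N^2)$. Then $m\le Cb\ln N$ and $r^m\ge cN^{-2/3}$. Assume $y\ge m+3b$. With conditional probability at least $r^m/8$, the next kick occurs at a time $t+u$ with $m<u\le m+b$ and has $z>1/2$.

On this event, $v\ge-\omega$ at some time in $[t,t+u]$. Otherwise the walk would move straight left, and (11) would give the contradiction
$$v_{t+u}\ge\sigma r^{2(y-u)}\big(\tfrac12-3N^2r^{3u}\big)-2g'>0.$$
Now apply Lemma 4 at the first time from $t$ on at which $v\ge-\omega$. We conclude that, with conditional probability at least $c_1r^m/8$, the walk returns to $(i+1)\ell$ before reaching $i\ell+y-m-3b$.

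Use this bound successively at $y=Nb,\ Nb-(m+3b),\dots$. For large $N$ there are at least $cN/\ln N$ such levels. Hence
$$\mathbb P(\text{retreat})\le25n_0/N+12n_0\exp\big(-cN^{1/3}/\ln N\big),$$
which tends to $0$ as $N\to\infty$. ∎

**Proof of Theorem 4(i).** It suffices to show $\mathbb P(j_k\ge0)\ge c$ for all $k$, with $g\ge c\min\{1,\theta^{1-1/\alpha}\}$.

*Case $\theta\le1/2$.* Fix $N$ as in Lemma 5. Split a block into $n_0$ windows of length $8\ell$. Let $S$ be the number of windows that contain a run, and let $p$ be the probability of a retreat.

If $v<-\omega$ throughout the first $2\ell$ steps of a window, there is a retreat. Otherwise Lemma 4 applies within that window. Thus $\mathbb ES\ge c_1n_0(1-p)$.

Without a retreat, the displacement over the block is at least $5\ell S-2\ell(S+1)$. In any case it is at least $-8n_0\ell$. Therefore
$$\mathbb E[j_{k_0+t_0}-j_{k_0}]\ge\ell\,(3c_1n_0-2-14n_0p)\ge c_1t_0/8.$$
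Summing over blocks gives $\mathbb Ej_k\ge c_1k/16$ for all $k\ge t_1:=\lceil32/c_1\rceil t_0$. Since $j_k\le k$, we get $\mathbb P(j_k\ge0)\ge c_1/16$ for these $k$.

It remains to treat $k<t_1$. The ratio $A=t_1/b$ is an absolute constant, and $r^{t_1}\ge8^{-A}$. Choose
$$g'=\gamma\min\{1,\sigma\},\qquad g=8^{-A-2}g',$$
with a small constant $\gamma\le\min\{a,8^{-30N}\}$. These values meet the requirements of the construction.

With probability at least $8^{-A}/4$, there is no kick before time $t_1$ and the initial noise is at most $-g'/2$. On this event, induction shows that the walk moves right and $v_k\ge r^kg'/4-2g>0$ for all $k<t_1$.

*Case $\theta>1/2$.* Use Lemma 1(iii) with $q=1/100$ and $\bar q=0$. Take a small constant $g\le d$, the objective $f_g$, and the oracle law $Q_{f_g'(x)}$. Each sample is at most $600d$, and is at most $-2d$ with probability $0.99$.

If the last ten samples are negative (all samples, when there are fewer), then $m^k<0$, because $(1-\theta)^{10}<2^{-10}$. Hence $\mathbb Ej_k\ge0.8k$, and so $\mathbb P(j_k\ge0)\ge0.8$. ∎

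**Proof of Theorem 4(ii).** Suppose $\mathrm{Err}\le\epsilon$. By part (i), $\theta\le C\epsilon^{\alpha/(\alpha-1)}$. Put
$$g=C_1\epsilon,\qquad q=(8g/a)^{\alpha/(\alpha-1)},\qquad h=8g/q=aq^{-1/\alpha},\qquad t=\lfloor1/(2q)\rfloor,$$
where $C_1\ge100$ is large enough that $\theta\le q$. For small $\epsilon$ we have $q\le1/8$, so $t\ge4$ and $qt\ge1/4$. Three instances now constrain the parameters.

*First, $K>2/\theta$.* Take $f_{g_0}$ with a small constant $g_0\le a/200$. Let the noise be uniform on $[-a,a]$ at $x=0$, and uniform on $[-g_0,g_0]$ elsewhere. With probability at least $1/4$ we have $v_0\ge a/4$. Then $v_k\ge a/64-2g_0>0$ for all $k\le2/\theta$. So $K\le2/\theta$ would give $\mathrm{Err}\ge g_0/4>\epsilon$. In particular, $K\ge2(t+1)$.

*Second, $K\eta\ge\Delta_f/(2g)$.* Otherwise, with $\psi$ as in Section 5.2, the function $\psi(-gx)$ has derivative $-g$ at every iterate.

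*Third, $\eta<8g/(L_ft)$.* Suppose not. Take $f_g$ with the noise $q\,\mathrm{Unif}[-h,h]+(1-q)\,\mathrm{Unif}[-g,g]$, and call a draw from the first component a kick. Call a time $k\ge1$ *good* if there is a kick at time $k$, $|m^k|\ge\theta h/2$, and there is no kick during $(k,k+t]$. Each $k$ is good with probability at least $q/4$.

After a good time the momentum keeps its sign for $t$ steps, because
$$(1-\theta)^t\theta h/2-2g\theta t\ge\theta(h/4-g/q)>0.$$
So $x^{k+1},\dots,x^{k+t}$ are distinct lattice points. At most $2g/(L_f\eta)+1\le t/2$ of them have $|f_g'|<g$. The intervals $(k,k+t]$ of different good times are disjoint. Summing over $1\le k\le K-1-t$ gives
$$\mathrm{Err}\ge\frac12\cdot\frac q4\cdot\frac t2\cdot g\ge\frac g{64}>\epsilon,$$
a contradiction.

The last two constraints yield $K\ge\Delta_fL_f/(64g^2q)=c\,\epsilon^{-(3\alpha-2)/(\alpha-1)}$. ∎
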